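# The Shuffling Time of Heavily Loaded Repeated Balls-into-Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *repeated balls-into-bins* process, $m$ balls are stored in $n$ bins, and in every round each non-empty bin passes one ball to a uniformly random bin. If the balls carry labels and the bins are FIFO queues, the process shuffles a deck of $m$ cards. We ask when the order of the balls becomes uniform. For $n\log^{12}n\le m\le \mathrm{poly}(n)$, we obtain the following:

- If the loads start in equilibrium and an observer sees all loads in all rounds, the permutation of the balls has a total variation cutoff at $m/n\cdot\log m$ rounds.
- If the observer sees only the first and the last load vector, the same cutoff holds for $m\le n^2$. For larger $m$ in this range, the time is $\Theta(m/n\cdot\log n)$.
- A perfectly balanced start is slower. The permutation is then still far from uniform after $(m/n)^{3/2}/\log n$ rounds.

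## 1 Introduction

Balls-into-bins processes model the assignment of $m$ jobs to $n$ servers by random choices. Most results concern the loads of the bins, for which the identities of the balls play no role. The identities do matter when the balls are tokens or messages that circulate in a network.

The *repeated balls-into-bins (RBB)* process of Becchetti, Clementi, Natale, Pasquale and Posta [BCNPP19] describes such a circulation. In each round, every non-empty bin sends one ball to a random bin. For $n\le m\le\mathrm{poly}(n)$, Los and Sauerwald [LS23] showed that the maximum load is of order $m/n\cdot\log n$, far above the average. They also followed individual balls through FIFO queues, and proved that it takes $\Theta(m\log m)$ rounds until every ball has visited every bin.

Here we follow all the balls together. *How long does it take until their arrangement is uniformly random, even for an observer who has watched the loads throughout?* A FIFO queue never reorders its balls, so the observer knows the exact duration of every stay in a bin. The only hidden information is which of the balls moving in a round takes which new place.

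**Our Results.** Let $n\log^{12}n\le m\le\mathrm{poly}(n)$, with logarithms to base $e$, and let the initial loads be stationary. Conditional on the load history, the total variation distance of the permutation from uniform tends to $1$ in probability after $(1-\varepsilon)\cdot m/n\cdot\log m$ rounds (Theorem 4.1). It tends to $0$ after $(1+\varepsilon)\cdot m/n\cdot\log m$ rounds (Theorem 5.6). So the balls are shuffled sooner, by a factor of order $n$, than they traverse the bins.

The upper bound carries over to an observer who knows only the first and the last load vector. For this observer we prove a lower bound of $(1-\varepsilon)\cdot m/n\cdot\log\min\{m,n^2\}$ (Proposition 4.2).

Some assumption on the initial loads is necessary. If all bins start with the same load, then more than $(m/n)^{3/2}/\log n$ rounds are needed (Proposition 4.3). Thus the uneven equilibrium loads, a drawback for load balancing, help the process to shuffle.

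**Intuition and Techniques.** In equilibrium, the load of a random bin is nearly exponential with mean $m/n$. A ball therefore moves at roughly the times of a Poisson process. This suggests a threshold of $m\log m$ moves in total, as for the top-to-random shuffle [AD86]. The usual coupon collector argument does not give the lower bound, since every ball has moved after $(1+o(1))\cdot m/n\cdot\log n$ rounds. We use instead balls that visit a few very full bins in succession, and whose possible destinations are few.

For the upper bound, we show that the matrix counting the stays from round $s$ to round $s'$ is close in spectral norm to a geometric renewal kernel. This survives revealing the paths of most balls, and it implies that all but a $1/\mathrm{polylog}(n)$ fraction of the balls are jointly uniform at the right time. The remaining information lies in high-level representations of the symmetric group. We remove it with only $O(m/n)$ additional rounds.

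**Further Related Work.** Cancrini and Posta proved propagation of chaos for RBB [CP19] and bounded the mixing time of its load vector at fixed $m/n$ [CP20]. We know of no earlier bound for the permutation of the balls. Håstad [H06] analyzed a shuffle made of uniform permutations of large blocks in a fixed grid. Mironov [Mi26] determined the mixing time of lazy random transpositions conditional on their public schedule.

Revealing one card at a time is a method of Morris [Mo09] and of Morris, Rogaway and Stegers [MRS18]. The closest technique to ours comes from the recent analysis of the Thorp shuffle [O26a, O26b]. By [O26b], if a random $7/8$ of the cards are nearly uniform and the sign is nearly unbiased, then two independent copies of the shuffle mix the deck. Our Lemma 5.4 is a variant of that passage from marginals to Fourier bounds. A second copy would cost a factor of two in time, which Lemma 5.5 avoids.

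**Organization.** Section 2 defines the process, and Section 3 describes its loads in equilibrium. Sections 4 and 5 contain the lower and upper bounds. Section 6 lists open problems, and Appendix A collects tools.

## 2 Notation and Definitions

Throughout, $k>1$ and $\varepsilon\in(0,1)$ are constants, and
$$\rho:=m/n,\qquad n\log^{12}n\le m\le n^k .$$
An event holds *a.a.s.* if its probability is $1-o(1)$ as $n\to\infty$. Implicit constants may depend on fixed parameters, and we omit rounding where it has no effect.

> **RBB with FIFO queues.** In each round $t=1,2,\ldots$, the front ball of every non-empty bin is removed and appended to an independent, uniformly random bin. Balls that reach the same bin in the same round are appended in uniformly random order.

Let $x_i^t$ be the load of bin $i$ after round $t$, and let $a_i^t$ be its number of arrivals in that round. Let $\kappa^t$ be the number of non-empty bins, and let $f^t:=1-\kappa^t/n$. The process is *in equilibrium* if $x^0$ has the stationary distribution.

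We use two results of [LS23]. First, $\Upsilon^t:=\sum_i(x_i^t)^2$ satisfies $\mathbf E[\Upsilon^{t+1}\mid x^t]\le\Upsilon^t-2mf^t+2n$. Second, from any start and at any fixed time after $O(m^2/n)$ rounds, the maximum load is a.a.s. $O(\rho\log n)$. Hence, in equilibrium,
$$\mathbf E f^t\le 1/\rho\qquad\text{and a.a.s.}\qquad \max_i x_i^t=O(\rho\log n).\tag{1}$$

A *position* at time $t$ is a pair $(i,h)$ with *height* $1\le h\le x_i^t$, where height $1$ is the front. Let $V^t$ be the set of positions. The bijection $\sigma^t:V^0\to V^t$ sends the initial position of each ball to its current one. We study the random variables
$$d(T):=\big\|\mathrm{Law}(\sigma^T\mid x^0,\ldots,x^T)-\mathrm{Unif}\big\|_{\rm TV},\qquad
\bar d(T):=\big\|\mathrm{Law}(\sigma^T\mid x^0,x^T)-\mathrm{Unif}\big\|_{\rm TV},$$
where Unif is uniform over all bijections. By convexity, $\mathbf E\bar d(T)\le\mathbf E d(T)$.

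A *stay* is one visit of a ball to a bin. A stay that begins in round $s$ at height $h$ has *length* $h$ and ends in round $s+h$. The load history determines all stays, but not which balls make them. Every matching of the balls moving in round $t$ to the new stays has probability $n^{-\kappa^{t-1}}/\prod_i a_i^t!$. Therefore:

> Given the load history, the stays that end in a round are matched to those that begin in it by a uniform bijection, independently over the rounds.

In particular, $d(T)$ is non-increasing along each history.

For $1\le s\le T$ and $s'\ge1$, let $A(s,s')$ be the number of stays from round $s$ to round $s'$. We compare $A/n$ with the geometric kernel
$$Q(s,s'):=q(s'-s),\qquad q(h):=\rho^{-1}(1-\rho^{-1})^{h-1}\,\mathbf 1_{h\ge1}.$$
In such comparisons, $Q$ is restricted to the rows of the other matrix. The norm $\|\cdot\|$ of a matrix is the spectral norm. By the *Schur test*, its square is at most the largest absolute row sum times the largest absolute column sum.

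## 3 The Loads in Equilibrium

In this section the process is in equilibrium, and we extend it to negative times.

### 3.1 The Exponential Profile

The idea of the first lemma is that conservation of the number of balls forces the load distribution to be memoryless.

**Lemma 3.1.** *For any constant $\theta\in(0,1)$ there is a constant $C_\theta$ such that a.a.s.:*

*(a) $\sum_i e^{\theta x_i^0/\rho}\le C_\theta n$;*

*(b) $|\{i:x_i^0\ge y\rho\}|=(1+o(1))\,ne^{-y}$, uniformly for $0\le y\le\theta\log n$.*

*Proof.* Let $U:=\log^3n$, $\delta:=\log^{-3}n$ and $N:=2U\rho^2$. For the *grid points* $u=r/\rho^2$, $0\le r\le N$, define
$$S_i(u):=\frac1\rho\sum_{t=-r+1}^{0}(a_i^t-1),\qquad \Lambda(u):=\frac1\rho\sum_{t=-r}^{-1}f^t,\qquad w_i(u):=\frac{(x_i^{-r}-1)^+}{\rho}.$$
By (1) and Markov's inequality, a.a.s. $\Lambda(2U)\le\log^4n$.

**Step 1: Brownian approximation.** In round $t$, draw an infinite sequence of uniform bins, of which the process uses the first $\kappa^{t-1}$. Let $b_i^t$ count the occurrences of $i$ among the first $P^t$ samples, for an independent $P^t\sim\mathrm{Poi}(n)$. The $b_i^t$ are independent $\mathrm{Poi}(1)$ variables, and
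$$a_i^t-1+f^{t-1}=(b_i^t-1)+\Big(a_i^t-b_i^t-\frac{\kappa^{t-1}-P^t}{n}\Big)-\frac{P^t-n}{n}.$$
Up to sign, the middle term is a sum of $|\kappa^{t-1}-P^t|$ fresh centered Bernoulli$(1/n)$ variables. Over $N$ rounds, their total variance is a.a.s. at most $\rho\log^4n+N\log n/\sqrt n$. By Theorem A.1, a.a.s. their partial sums are $O(\sqrt\rho\log^{2.5}n+\rho n^{-1/5})=o(\delta\rho)$ for all $i$. The partial sums of the last term are a.a.s. $o(\delta\rho)$ by Kolmogorov's inequality.

Theorem A.2 now gives independent standard Brownian motions $B_i$ such that a.a.s., for all $i$ and all grid points $u$,
$$|S_i(u)-B_i(u)+\Lambda(u)|\le\delta.\tag{2}$$

**Step 2: Loads as maxima.** Iterating $(x_i^t-1)^+=((x_i^{t-1}-1)^++a_i^t-1)^+$ gives
$$w_i(u)=\max\Big\{\max_{u\le v\le2U}\big(S_i(v)-S_i(u)\big),\ w_i(2U)+S_i(2U)-S_i(u)\Big\}.\tag{3}$$
The average of the $w_i(u)$ lies in $[1-1/\rho,1]$. So (2) and (3) imply
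$$\Lambda(u+100)-\Lambda(u)\ge\frac1n\sum_i\big(B_i(u+100)-B_i(u)\big)^+-1-2\delta .$$
Each summand has mean $10/\sqrt{2\pi}>3.9$. By Chebyshev's inequality, a.a.s. the right side is at least $2$ for all multiples $u$ of $100$ in the range. Hence
$$\Lambda(v)-\Lambda(u)\ge(v-u)/50-4\qquad\text{for } u\le v.\tag{4}$$
A.a.s. all $|B_i|$ are $O(\log^2n)$ on $[0,2U]$, and $\max_i w_i(2U)=O(\log n)$ by (1). So for $u\le U$, the second entry in (3) is negative and can be dropped.

**Step 3: Fixing the drift.** Let $\mathcal N$ be the set of functions $\lambda:[0,2U]\to[0,\log^4n]$ with $\lambda(0)=0$ that are linear between consecutive grid points, with increment $0$ or $\delta$. Then $|\mathcal N|\le(N+1)^{\log^7n}=e^{O(\log^8n)}$. For each fixed $\lambda\in\mathcal N$, define
$$X_i(u):=\max_{u\le v\le2U}\big(B_i(v)-B_i(u)-\lambda(v)+\lambda(u)\big),$$
and let $\mu(u):=\mathbf EX_1(u)$ and $G(y):=\Pr[X_1(0)\ge y]$.

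The $X_i(u)$ are independent over $i$, and sub-Gaussian at scale $\sqrt U$. So each of the inequalities
$$\Big|\frac1n\sum_iX_i(u)-\mu(u)\Big|\le\delta,\qquad
\big|\,|\{i:X_i(0)\ge y\}|-nG(y)\big|\le\delta\max\{nG(y),n^{1-\theta}\}\tag{5}$$
fails with probability $\exp(-n^{\Omega(1)})$. Thus a.a.s. they hold for all $\lambda\in\mathcal N$, all grid points $u$ and all $y\in\delta\mathbb Z\cap[0,\log n]$.

From now on, let $\lambda$ be the function equal to $\delta\lfloor\Lambda/\delta\rfloor$ on the grid. It lies in $\mathcal N$ because $1/\rho\le\delta$. Between consecutive grid points, the Brownian motions oscillate by at most $\delta$, both a.a.s. and in expectation. So Step 2 gives $w_i(u)=X_i(u)+O(\delta)$ for grid points $u\le U$, and (5) gives
$$\mu(u)=1+O(\delta)\qquad\text{for all }u\in[0,U].\tag{6}$$

**Step 4: Memorylessness.** Regard $\lambda$ as fixed, and compute $G$ and $\mu$ with a fresh Brownian motion $B$. Let $\tau_y$ be the first time at which $B-\lambda$ reaches $y\ge0$. Let $H(y):=\int_y^\infty G$, which is the expected excess of $\max(B-\lambda)$ over $y$. By the strong Markov property,
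$$H(y)=\mathbf E\big[\mu(\tau_y)\mathbf 1_{\tau_y\le2U}\big].$$
By (4), $\Pr[U<\tau_y\le2U]\le e^{-\Omega(U)}$, while $\mu=O(\sqrt U)$ everywhere. So (6) gives
$$H(y)=(1+O(\delta))\,G(y)\pm e^{-\Omega(U)}.$$
Moreover $H'=-G$ almost everywhere, and $H(0)=\mu(0)=1+O(\delta)$. Integrating these differential inequalities yields
$$G(y)=(1+o(1))\,e^{-y}\qquad\text{uniformly for }0\le y\le\log^2n.\tag{7}$$
Together with (5), this proves (b).

**Step 5: Exponential moments.** Fix $\eta>0$ with $\theta<1-2\eta$. If $\lambda(u)\le(1/2-\eta)u$, then $G(u/2)\ge\Pr[B(u)\ge(1-\eta)u]$. This exceeds $2e^{-u/2}$ once $u$ is larger than a constant $u_0$. So (7) implies $\lambda(u)\ge(1/2-\eta)u-u_0$ for $u\le\log^2n$.

For larger $u$, (4) gives $\lambda(u)\ge u/60$, and a.a.s. no $B_i$ exceeds $u/60$ after time $\log^2n$. Therefore
$$x_i^0/\rho\le u_0+1+\sup_{u\ge0}\big(B_i(u)-(1/2-\eta)u\big).$$
The suprema are independent exponential variables of rate $1-2\eta>\theta$. The weak law of large numbers gives (a). ∎

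### 3.2 Absence of Periodicity

We also need to exclude that the loads cluster near an arithmetic progression. Let $\hat q(\xi):=\sum_hq(h)e^{\mathrm i\xi h}$ and $Z^t(\xi):=\frac1n\sum_je^{\mathrm i\xi x_j^t}$.

**Lemma 3.2.** *A.a.s. $\sup_{|\xi|\le\pi}|Z^0(\xi)-\hat q(\xi)|=o(1)$.*

*Proof.* Fix a large constant $K$. After division by $\rho$, both $q$ and the empirical load distribution converge weakly to the standard exponential distribution. This settles $|\xi|\le K/\rho$. For the other frequencies $|\hat q(\xi)|=O(1/K)$, so it remains to bound $|Z^0|$.

With $z:=1+(e^{\mathrm i\xi}-1)/n$, we have
$$\mathbf E[Z^{t+1}\mid x^t]=z^{\kappa^t}\big(e^{-\mathrm i\xi}Z^t+f^t(1-e^{-\mathrm i\xi})\big).$$
Here $|z^{\kappa^t}-z^n|\le|\xi|f^t$, and $\omega:=z^ne^{-\mathrm i\xi}$ satisfies $|\omega|\le e^{-c\xi^2}$ for an absolute constant $c>0$. Hence
$$Z^{t+1}=\omega Z^t+\beta^t+D^{t+1},$$
where $|\beta^t|\le2|\xi|f^t$ and $D^{t+1}$ is a martingale difference.

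Changing one sample of round $t+1$ changes $Z^{t+1}$ by at most $2|\xi|/n$. Exposed sample by sample, $\sum_{u\ge0}\omega^uD^{-u}$ therefore has increments whose squared bounds sum to $O(1/n)$. By Azuma's inequality, a.a.s. it is at most $n^{-1/3}$ in absolute value on a grid of frequencies of mesh $1/m$. Since $Z^0$ is $\rho$-Lipschitz in $\xi$, a.a.s.
$$\sup_{K/\rho\le|\xi|\le\pi}|Z^0(\xi)|\le o(1)+2\sum_{u\ge0}f^{-u-1}\sup_{K/\rho\le\xi\le\pi}\xi e^{-c\xi^2u}.$$
The last supremum is $O\big((u+1)^{-1/2}e^{-cK^2u/(2\rho^2)}\big)$. By (1), the sum has expectation $O(1/K)$. Apply Markov's inequality and let $K\to\infty$. ∎

### 3.3 The Matrix of Stays

Let $\Delta:=\sqrt\rho\log^2n=o(\rho)$. Call bin $i$ *tall* if $x_i^0\ge\rho+\Delta$.

**Lemma 3.3.** *Fix constants $\theta\in(0,1)$ and $M\in\mathbb N$, and let $T\le2\rho\log m$. A.a.s. the following hold for all bins $i$ and rounds $1\le t\le T$.*

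*(a) We have $a_i^t\le\log n$ and $|\sum_{s=1}^ta_i^s-t|\le\Delta$. The load $x_i^t$ and the length of every stay beginning in bin $i$ in round $t$ are within $\Delta$ of $x_i^0$. In round $t$, $(1-o(1))n$ balls move, at least $n/3$ leave tall bins, and at least $n/3$ enter tall bins.*

*(b) $\sum_{s}A(t,s)e^{\theta(s-t)/\rho}\le4C_\theta n$, and each stay contributes at most $n^{1-\Omega(1)}$ to this sum.*

*(c) $\|A/n-Q\|=o(1)$.*

*(d) If $M\rho\le T$, then every real vector $(z_s)_{1\le s\le M\rho}$ with sum zero satisfies*
$$\sum_{s,s'\le M\rho}A(s,s')(z_s-z_{s'})^2\ge\tfrac14e^{-M}n\sum_sz_s^2 .$$

*Proof.* (a) By (1), a.a.s. $\sum_{t<T}f^t\le\log^2n$. The partial sums of $a_i^t-1+f^{t-1}$ are a.a.s. $O(\sqrt{\rho}\log n)$ by Theorem A.1. So the partial sums of $a_i^t-1$ are $o(\Delta)$, and by the recursion before (3), so is $|x_i^t-x_i^0|$. The other claims follow from Chernoff bounds and Lemma 3.1(b), which gives $(1/e+o(1))n$ tall bins and $(1-o(1))n$ bins of load above $2\Delta$.

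(b) A stay in bin $i$ contributes at most $2e^{\theta x_i^0/\rho}$. These weights have average at most $2C_\theta$. Their maximum is $n^{1-\Omega(1)}$, by Lemma 3.1(a) with a larger $\theta$. Apply a Chernoff bound to the at most $n$ samples of each round.

(c) Let $J:=\{i:x_i^0>2\Delta\}$, and let $A_J$ count the stays in these bins. A.a.s. only $o(n)$ balls per round land outside $J$. As the column sums of $A$ are at most $n$, the Schur test gives $\|A-A_J\|=o(n)$.

Condition on $x^0$ and on the first two bounds in (a). Then no bin of $J$ becomes empty. Permuting the arrival sequences among the bins of $J$ preserves these bounds and all $\kappa^t$. It also preserves the probability $\prod_t\big(\kappa^{t-1}!\,n^{-\kappa^{t-1}}/\prod_ia_i^t!\big)$ of the history. So we may fix the sequences and assign them to $J$ by a uniform permutation $\pi$.

Let $N_j(s,r)$ indicate that the $r$-th arrival of sequence $j$ occurs in round $s$. Then $\|N_j\|\le\sqrt{\log n}$. The $r$-th arrival at $i\in J$ leaves in round $x_i^0+r$. With the shift matrix $\Sigma(r,r'):=\mathbf 1_{r'=r+1}$, this means
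$$A_J=\sum_{i\in J}N_{\pi(i)}\Sigma^{x_i^0},\qquad \mathbf E_\pi A_J=\bar N\sum_{i\in J}\Sigma^{x_i^0},\qquad\bar N:=\frac1{|J|}\sum_{j\in J}N_j .$$
Theorem A.3, applied to the centered matrices $N_j\Sigma^{x_i^0}$, shows that a.a.s. $\|A_J-\mathbf E_\pi A_J\|\le\sqrt n\log^2n$.

By Lemma 3.2 and Plancherel's identity, $\|\frac1n\sum_{i\in J}\Sigma^{x_i^0}-Q\|=o(1)$. The matrix $\bar N$ has row sums $1+o(1)$ and column sums at most $1$, and it vanishes where $|r-s|>\Delta+1$. So $\|\bar N\|\le1+o(1)$. Also, $\bar NQ-Q$ has absolute row sums $o(1)+O(\Delta/\rho)$ and absolute column sums at most $2$. Its norm is therefore $o(1)$, which proves (c).

(d) Restrict $A$ and $Q$ to $[1,M\rho]^2$. By (a), Lemma 3.1(b) and a Chernoff bound, row $s$ of $A/n$ has sum $1-e^{-(M-s/\rho)}+o(1)$. Column $s$ has sum
$$\big(\kappa^{s-1}-|\{i:x_i^0\ge s\}|\big)/n=1-e^{-s/\rho}+o(1).$$
The same estimates hold for $Q$. Expanding the squares and using (c), the quadratic forms of $A/n$ and $Q$ differ by $o(1)\sum_sz_s^2$. The form of $Q$ is at least $\frac{e^{-M}}{2\rho}\sum_{s<s'}(z_s-z_{s'})^2\ge\frac12e^{-M}\sum_sz_s^2$. ∎

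## 4 Lower Bounds on the Shuffling Time

Each proof in this section gives a set of bijections that the observer can compute. A.a.s. this set has uniform measure $o(1)$ and contains $\sigma^T$. By Markov's inequality, the distance then tends to $1$ in probability.

### 4.1 Starting in Equilibrium

**Theorem 4.1.** *Consider RBB in equilibrium with $n\log^{12}n\le m\le n^k$. If $T\le(1-\varepsilon)\rho\log m$, then $d(T)\to1$ in probability.*

*Proof.* Choose $a\in[(1-\varepsilon/2)\log_nm,\,(1-\varepsilon/4)\log_nm]$ at distance at least $\varepsilon/10$ from the integers. Set
$$j:=\lfloor a\rfloor,\qquad y:=\frac a{j+1}\le1-\frac{\varepsilon}{10(k+1)},\qquad h:=y\rho\log n,\qquad b:=\tfrac12n^{1-y}.$$
By Lemma 3.1(b), a.a.s. there is a set $J$ of $b$ bins with initial load at least $h$. Mark the $\rho b$ balls in these bins at heights in $(h-\rho,h]$.

Give each ball its own sequence of independent uniform destinations. Call a marked ball *slow* if its first $j$ destinations lie in $J$. Given $x^0$, the number of slow balls is binomial with mean
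$$\rho b\,(b/n)^j=2^{-j-1}mn^{-a}\ge2^{-k-1}m^{\varepsilon/4}.$$
So a.a.s. a slow ball exists. By Lemma 3.3(a), it makes at most $j$ moves by round $T$, because $(j+1)(h-\rho)>T$.

Let $\mathcal P$ be the set of pairs of a marked initial position and a final position that are joined by a chain of consecutive stays with at most $j$ moves, all into $J$. This set is determined by the load history, and a.a.s. $\sigma^T$ realizes one of its pairs.

By a Chernoff bound, a.a.s. at most $2b$ balls enter $J$ in each round. Then
$$|\mathcal P|\le\rho b\sum_{i=0}^j(2b)^i=O(mn^{j-a})=o(m).$$
A uniform bijection realizes a pair of $\mathcal P$ with probability at most $|\mathcal P|/m=o(1)$. ∎

**Proposition 4.2.** *In the same setting, if $T\le(1-\varepsilon)\rho\log\min\{m,n^2\}$, then $\bar d(T)\to1$ in probability.*

*Proof.* Let $h:=\frac12(1-\varepsilon/2)\rho\log\min\{m,n^2\}$ and $b:=\frac13ne^{-h/\rho}$. By Lemma 3.1(b), a.a.s. there are disjoint sets $J,J'$ of $b$ bins each, all with initial load at least $h$. Let $X\subseteq V^0$ be the positions in $J$ at heights in $(h-\rho,h]$. Let $X'\subseteq V^T$ be the positions in $J'$ at heights at most $\rho$.

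By Lemma 3.3(a), a.a.s. $|X'|=\rho b$, and a ball needs at least $(h-\rho)+(h-\Delta-\rho)>T$ rounds to get from $X$ to $X'$. So $\sigma^T(X)\cap X'=\emptyset$. A uniform bijection has this property with probability at most $\exp(-(\rho b)^2/m)\le\exp(-m^{\varepsilon/2}/9)$. ∎

### 4.2 Starting from Balanced Loads

**Proposition 4.3.** *Let $n\log^{12}n\le m\le n^k$ with $\rho$ an integer, and let $x^0=(\rho,\ldots,\rho)$. If $T\le\rho^{3/2}/\log n$, then $\bar d(T)$ and $d(T)$ tend to $1$ in probability.*

*Proof.* Stop the process once some load differs from $\rho$ by more than $C\rho^{3/4}$. Until then, $n$ balls move in every round. For a large constant $C$, a Chernoff bound shows that a.a.s. the process is not stopped by round $T$.

Fix a ball. If it moves to bin $i$ in round $t$, it lands at height $x_i^{t-1}$ plus the number of simultaneous arrivals placed ahead of it. So the landing height minus $\rho$ has conditional mean in $[0,1]$ and conditional second moment $O(\rho^{3/2})$. The ball makes $O(\sqrt\rho/\log n)$ moves, and so the sum of these differences has second moment $O(\rho^2/\log n)$.

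The landing heights add up to (final height) $-$ (initial height) $+\,T$. With probability $1-o(1)$, this number is therefore within $\rho\log^{-1/4}n$ of a multiple of $\rho$. So a.a.s. at least half of the balls have this property. Under a uniform bijection onto loads at most $2\rho$, each ball has it with probability $O(\log^{-1/4}n)$, so a.a.s. fewer than half do. ∎

## 5 Upper Bound on the Shuffling Time

Let $\alpha:=\varepsilon/20$, $\vartheta:=1-\alpha$ and $\theta:=\vartheta^2$. We use a *first phase* of $T_0:=M\rho$ rounds, where the constant $M$ is chosen in Lemma 5.3. It is followed by a *second phase* of $T_1:=(1+\varepsilon/2)\rho\log m$ rounds. Let $T:=T_0+T_1$.

Fix a load history that satisfies Lemmas 3.1 and 3.3 with exponent $\vartheta$. All probabilities in Lemmas 5.1 to 5.5 are conditional on it. Name each ball by its position at time $T_0$, and let $h_b$ be the height of ball $b$ at that time. Let $\tau:V^{T_0}\to V^T$ be the bijection produced by the second phase. It is independent of the first phase.

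### 5.1 Mixing of One Ball

For a set $W$ of balls and $T_0<s\le T$, let $A_W(s,s')$ count the stays from $s$ to $s'$ made by balls of $W$. Let $P_W$ be $A_W$ with its rows normalized to sum $1$. Call $W$ *$\eta$-good* if no row of $A_W$ vanishes, $\|P_W-Q\|\le\eta$, and
$$\sum_{s'}P_W(s,s')e^{\vartheta(s'-s)/\rho}\le C:=10C_\vartheta\qquad\text{for all }s.\tag{8}$$

Condition on the second-phase paths of all balls outside $W$. This determines $A_W$. The remaining stays are still matched uniformly and independently in each round. So the rounds in which a ball $b\in W$ moves form a Markov chain with kernel $P_W$. Let $\nu_b$ be the conditional law of $\tau(b)$. The average of $\nu_b$ over $b\in W$ is uniform on the positions not taken by the other balls.

**Lemma 5.1.** *There is a constant $\eta>0$, independent of $M$, such that for every $\eta$-good $W$ and all $b,b'\in W$,*
$$\|\nu_b-\nu_{b'}\|_1=O\big(T_1^{\alpha/2}e^{-\theta T_1/\rho}\big)\cdot\big(e^{\theta h_b/\rho}+e^{\theta h_{b'}/\rho}\big).$$

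*Proof.* Number the rounds of the second phase $1,\ldots,T_1$. We may assume $h_b,h_{b'}\le T_1$, as the bound is trivial otherwise. Extend $P_W$ to a kernel $P$ on $\mathbb N$ by using the rows of $Q$ for $s>T_1$. Then $E:=P-Q$ has finitely many non-zero rows, and each row sums to zero.

Let $1/p:=1-\alpha/2$. For a row vector $g$, define $\|g\|_*:=\|(g(s)e^{\theta s/\rho})_s\|_p$. The map $g\mapsto gE$ has norm at most $C':=C+3/\alpha$ on $\ell^1$ with weight $e^{\vartheta s/\rho}$, and at most $\eta$ on unweighted $\ell^2$. By Theorem A.4, for small enough $\eta$,
$$\|gE\|_*\le C'\eta^\alpha\|g\|_*\le\tfrac16\|g\|_* .\tag{9}$$

Now let $g(s)$ be the probability that the chain started at $h_b$ visits $s$, minus the same probability for $h_{b'}$. With $g_0:=\mathbf 1_{h_b}-\mathbf 1_{h_{b'}}$, we have $g=g_0+gP=v+gQ$, where $v:=g_0+gE$. The vector $v$ has finite norm and sum zero.

A geometric renewal process visits each later round with probability $1/\rho$. Therefore
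$$g(s)=v(s)+\frac1\rho\sum_{s'<s}v(s')=v(s)-\frac1\rho\sum_{s'\ge s}v(s').$$
By Young's inequality, $\|g\|_*\le(1+1/\theta+o(1))\|v\|_*\le3\|v\|_*<\infty$. Combined with (9), this gives $\|g\|_*\le6\|g_0\|_*$.

The final position of a ball is determined by its last stay. By (8) and Hölder's inequality,
$$\|\nu_b-\nu_{b'}\|_1=\sum_{s\le T_1}|g(s)|\sum_{s'>T_1}P(s,s')\le C\sum_{s\le T_1}|g(s)|e^{-\theta(T_1-s)/\rho}\le CT_1^{\alpha/2}e^{-\theta T_1/\rho}\|g\|_* .\qquad∎$$

### 5.2 Mixing of Almost All Balls

Call a ball *young* if it moved in the first phase, and *old* otherwise. The set $Y\subseteq V^{T_0}$ of young balls is determined by the load history. The first phase cannot help the old balls, so we will reveal them first.

**Lemma 5.2.** *There is a constant $c_0$, independent of $M$, such that $\zeta:=c_0e^{-M/2}$ satisfies the following. There are at most $\zeta m$ old balls, and with probability $1-e^{-\Omega(n)}$, at most $\zeta n$ of them move in each round of the second phase.*

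*Proof.* The number of old balls that first move in round $s>T_0$ is
$$|\{i:x_i^0\ge s\}|\le C_\vartheta ne^{-s/(2\rho)}.\tag{10}$$
Summing over $s$ gives the first claim.

Let $p(s)$ be the expected fraction of old balls among those moving in round $s$. Let $\bar p_j:=\max_{s\le T_0+j\rho}p(s)$, so that $\bar p_0=0$. A stay beginning in round $s'\ge1$ carries an old ball with probability $p(s')$. Among the stays ending in round $s$, at least a third are in tall bins. Each of those is either counted in (10) or began at least $\rho$ rounds earlier. So for $T_0+(j-1)\rho<s\le T_0+j\rho$,
$$p(s)\le2C_\vartheta e^{-(M+j-1)/2}+\tfrac13\bar p_{j-1}+\tfrac23\bar p_j .$$
Hence $\bar p_j\le\bar p_{j-1}+6C_\vartheta e^{-(M+j-1)/2}$, and $p(s)\le\zeta/2$ for all $s$ and a suitable $c_0$.

For concentration we use a correlation inequality familiar from the exclusion process [L85]. For any set of stays in progress at a given time, the probability that all carry old balls is at most the product of the individual probabilities. This is trivial at time $T_0$. For the induction step, suppose the set contains $j$ stays begun in the current round. Their balls come from a uniform $j$-subset of the stays that just ended. Apply the induction hypothesis to each such subset, and then Maclaurin's inequality.

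So Chernoff's upper tail bound applies [PS97], and a union bound over the rounds finishes the proof. ∎

**Lemma 5.3.** *Let $R:=\log^9n$. For a large enough constant $M$, there is a partition $Y=Y_1\cup\cdots\cup Y_R$ such that*
$$\sum_{i=1}^R\big\|\mathrm{Law}\big(\tau|_{V^{T_0}\setminus Y_i}\big)-\mathrm{Unif}\big\|_{\rm TV}\le m^{-\varepsilon/5},$$
*where* Unif *is uniform over the injections into $V^T$.*

*Proof.* List the old balls in any order, followed by the young balls in an independent uniformly random order. Let $W$ be a final segment of this list, of any fixed size at least $\lfloor|Y|/R\rfloor$. We claim that $W$ is $\eta$-good with probability $1-n^{-\omega(1)}$. To see this, fix all paths, and assume the event of Lemma 5.2.

**Case 1** [$W\supseteq Y$]. In the rows of the second phase, $A-A_W$ has row sums at most $\zeta n$ and column sums at most $n$. The row sums of $A_W$ lie in $[(1-2\zeta)n,n]$. By the Schur test and Lemma 3.3(c), $\|P_W-Q\|=O(\sqrt\zeta)+o(1)$. Choose $M$ so that this is at most $\eta/2$ and $\zeta\le1/4$. By Lemma 3.3(b), the sums in (8) are then at most $8C_\vartheta$.

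**Case 2** [$W\subset Y$]. Here $W$ is a uniform subset of $Y$ of density $\beta\ge1/(2R)$. Each $A_{\{b\}}$ is a $0/1$ matrix with at most one $1$ per row and column. So it has norm at most $1$, and both $\sum_bA_{\{b\}}A_{\{b\}}^*$ and $\sum_bA_{\{b\}}^*A_{\{b\}}$ are diagonal with entries at most $n$. Theorem A.3 for the array $(\mathbf 1_{j\le|W|}-\beta)A_{\{b\}}$ gives
$$\|A_W-\beta A_Y\|\le\sqrt n\log n=o(\beta n)$$
with probability $1-n^{-\omega(1)}$. By its scalar case and Lemma 3.3(b), the row sums and the weighted row sums of $A_W$ likewise differ from those of $\beta A_Y$ by at most $n^{1-\Omega(1)}=o(\beta n)$. The claim now follows from Case 1 for $Y$.

Reveal the paths in the order of the list, and stop when $\lfloor|Y|/R\rfloor$ or $\lceil|Y|/R\rceil$ balls remain. Couple the final positions one at a time with a uniform injection, as in [MRS18]. Their distance from uniform is at most the sum of the expected conditional distances of the single balls. By convexity, conditioning on whole paths instead of final positions only increases these terms.

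By Lemmas 3.1(a) and 3.3(a), $\sum_be^{\theta h_b/\rho}=O(m)$. So the average of $e^{\theta h_{b'}/\rho}$ over any of our sets $W$ is $O(R)$. Averaging Lemma 5.1 over $b'\in W$ and summing over $b$ bounds the expected distance by
$$O\big(Rm\,T_1^{\alpha/2}\,m^{-\theta(1+\varepsilon/2)}\big)+n^{-\omega(1)}\le m^{-\varepsilon/4}.$$
Here we used $T_1\le m$ and $1+\alpha/2-\theta(1+\varepsilon/2)\le3.5\alpha-\varepsilon/2<-0.3\varepsilon$.

Finally, take a uniform partition of $Y$ into $R$ parts whose sizes differ by at most one. Each part is distributed like the set of unrevealed balls. So the sum in the statement has expectation at most $Rm^{-\varepsilon/4}\le m^{-\varepsilon/5}$. ∎

### 5.3 From Almost All Balls to All Balls

Consider functions on the bijections $V^{T_0}\to V^T$, with norms taken under the uniform probability measure. Let $\Psi$ be the density of $\tau$. The group $\mathrm{Sym}(Y)$ acts unitarily on these functions by composition on the right.

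The *level* of the irreducible representation of a symmetric group with shape $\lambda$ is $|\lambda|-\lambda_1$. Let $\Pi_j$ be the orthogonal projection onto the components of level $j$ for $\mathrm{Sym}(Y)$. The next lemma adapts the approach of [O26b] to many parts and to a subgroup.

**Lemma 5.4.** *Let $\chi:=2m^{-\varepsilon/5}$. There is a function $\tilde\Psi$ with $\|\Psi-\tilde\Psi\|_1\le\chi$ such that*
$$\sum_{j<R}\|\Pi_j(\tilde\Psi-1)\|_2^2\le2R\chi\qquad\text{and}\qquad\|\Pi_j\tilde\Psi\|_2^2\le2R\,m^{2j/R}\quad\text{for all }j.$$

*Proof.* A subscript $i$ will denote averaging over $\mathrm{Sym}(Y_i)$. Lemma 5.3 says that $\sum_i\|\Psi_i-1\|_1\le\chi$. Let $\tilde\Psi:=\Psi\cdot\mathbf 1\{\Psi_i\le2\text{ for all }i\}$. The mass removed is at most
$$\sum_i\mathbf E\big[\Psi_i\mathbf 1_{\Psi_i>2}\big]\le2\sum_i\mathbf E(\Psi_i-1)^+\le\chi .$$
Since $0\le\tilde\Psi_i\le2$, we also have $\|\tilde\Psi_i-1\|_2^2\le\|\tilde\Psi_i-1\|_1\le2\chi$.

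Let $\Pi^{(i)}_{\le a}$ project onto the levels at most $a$ for $\mathrm{Sym}(Y_i)$. These projections commute with each other and with the $\Pi_j$. By the Littlewood–Richardson rule, if $\lambda^{(1)}\otimes\cdots\otimes\lambda^{(R)}$ occurs in the restriction of $\lambda$ to $\prod_i\mathrm{Sym}(Y_i)$, then $\lambda_1\le\sum_i\lambda^{(i)}_1$. So the levels of the $\lambda^{(i)}$ sum to at most the level of $\lambda$. In the semidefinite order, this gives
$$\Pi_0+\cdots+\Pi_j\preceq\sum_i\Pi^{(i)}_{\le\lfloor j/R\rfloor}.\tag{11}$$
For $j=R-1$, the right side is the sum of the averaging operators. This proves the first bound.

The projection $\Pi$ onto the isotypic component of a representation of $\mathrm{Sym}(Y_i)$ of dimension $D$ is an average over the group with weights of modulus at most $D^2$. So $|\Pi\tilde\Psi|\le D^2\tilde\Psi_i\le2D^2$ pointwise, and $\|\Pi\tilde\Psi\|_2^2=\langle\tilde\Psi,\Pi\tilde\Psi\rangle\le2D^2$. All representations of level at most $a$ occur in the action on $a$-tuples, so their dimensions sum to at most $m^a$. Hence $\|\Pi^{(i)}_{\le a}\tilde\Psi\|_2^2\le2m^{2a}$, and (11) gives the second bound. ∎

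The growth rate $m^{2/R}$ per level is so small that a weak contraction overcomes it. The first phase supplies one.

**Lemma 5.5.** *There is a random operator $\mathcal U$, a convex combination of elements of $\mathrm{Sym}(Y)$, such that $2d(T)\le\mathbf E\|\mathcal U\Psi-1\|_1$. With probability $1-o(1)$, it satisfies $\|\mathcal U\Pi_j\|\le\exp(-j/\log^7n)$ for all $j$.*

*Proof.* Let $D:=\log^2n$ and $p:=1/(48nD)$. For $u,v\in Y$, let $P_{uv}:=\frac12(I-(u\,v))$. This is an orthogonal projection, and $P_{uu}=0$.

**Step 1: Extra swaps.** After each round of the first phase, go through all pairs of newly filled positions in a fixed order. Swap the balls of each pair independently with probability $(1-e^{-p})/2$. This does not change the law of the process, since the matching of each round is uniform.

Call the run without swaps the *reference run*, and let $g:V^0\to V^{T_0}$ be its outcome. Let $K_t\subseteq Y$ be the positions at time $T_0$ of the balls that move in round $t$ of that run. Let $\mathcal G$ be the multigraph on $Y$ consisting of one clique on each $K_t$, $1\le t\le T_0$.

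Conjugate each swap by the later rounds of the reference run. Then $\sigma^T$ has the law of $\tau\circ\pi\circ g$, where, given the reference run, $\pi$ is a product of independent lazy transpositions, one for each edge of $\mathcal G$. The conditional density of $\tau\circ\pi$ is $\mathcal U\Psi$, where $\mathcal U$ is the product of the operators $e^{-pP_{uv}}$ over these edges in some order. Convexity gives the bound on $d(T)$.

**Step 2: Expansion of $\mathcal G$.** By Lemma 3.3(a), each move starts a stay of length at least $\rho$ with conditional probability at least $1/3$. At most $M$ such stays of one ball begin in the first phase. So with probability $1-o(1)$, every element of $Y$ lies in at most $D$ cliques. Assume this from now on. Every element also lies in at least one clique, and $n/2\le|K_t|\le n$.

Let $\phi:Y\to\mathbb R$, and let $z_t$ be its mean on $K_t$. Subtract a constant from $\phi$ so that $\sum_tz_t=0$. Put $\mathcal V:=\sum_t\sum_{u\in K_t}(\phi_u-z_t)^2$.

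A stay from $s\ge1$ to $s'\le T_0$ is made by a ball in $K_s\cap K_{s'}$. Each move of a ball is an endpoint of at most two such stays. Hence $\sum_{s,s'\le T_0}A(s,s')(z_s-z_{s'})^2\le4\mathcal V$. By Lemma 3.3(d),
$$\sum_u\phi_u^2\le2\mathcal V+2n\sum_tz_t^2=O(\mathcal V),\qquad\text{while}\qquad\sum_{uv\in\mathcal G}(\phi_u-\phi_v)^2\ge\frac n2\,\mathcal V .$$
Let $\Gamma$ be the lazy symmetric walk on $Y$ that crosses each incident edge with probability $1/(2nD)$. We have shown that its spectral gap is $\Omega(1/D)$. So $\Gamma^L(u,v)\ge1/(2|Y|)$ for all $u,v$ and some $L=O(\log^3n)$.

**Step 3: Comparison with all transpositions.** We use the path method of [DS93]; see [AK20] for sharper forms. Let $H:=\sum_{uv\in\mathcal G}P_{uv}$.

For a walk $u_0,\ldots,u_L$, the transposition of its endpoints is a product of transpositions along its loop erasure, each used at most twice. So $\|P_{u_0u_L}\psi\|_2\le2\sum_i\|P_{u_{i-1}u_i}\psi\|_2$ for every $\psi$. Squaring and summing over the walks of $\Gamma$ gives
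$$\frac1{2|Y|}\sum_{u,v}\|P_{uv}\psi\|_2^2\le4L^2\sum_{u,v}\Gamma(u,v)\|P_{uv}\psi\|_2^2=\frac{4L^2}{nD}\langle\psi,H\psi\rangle .$$
On shape $\lambda$, the sum of all transpositions acts as the sum of the contents of $\lambda$ [DS81]. This is at most $\sum_i\binom{\lambda_i}2\le|Y|(\lambda_1-1)/2$. So for $\psi$ of level $j$, the left side is at least $\frac j4\|\psi\|_2^2$. Thus $H\succeq jnD/(16L^2)$ on level $j$.

Each edge of $\mathcal G$ shares a vertex with at most $2nD$ edges, itself included. Lemma A.5 therefore gives
$$\|\mathcal U\Pi_j\|\le\exp\big(-\Omega(j/L^2)\big)\le\exp(-j/\log^7n).\qquad∎$$

### 5.4 Completing the Proof of the Upper Bound

**Theorem 5.6.** *Consider RBB in equilibrium with $n\log^{12}n\le m\le n^k$. If $T\ge(1+\varepsilon)\rho\log m$, then $d(T)$ and $\bar d(T)$ tend to $0$ in probability.*

*Proof.* Since $d$ is non-increasing and $\mathbf E\bar d\le\mathbf Ed$, it suffices to bound $d(T_0+T_1)$. The load history a.a.s. has the properties assumed in this section.

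The operator $\mathcal U$ fixes constants and commutes with the $\Pi_j$. It is a contraction for both $\|\cdot\|_1$ and $\|\cdot\|_2$. On the event of Lemma 5.5, Lemma 5.4 gives
$$\|\mathcal U\tilde\Psi-1\|_2^2\le2R\chi+2R\sum_{j\ge R}\exp\Big(\frac{2j\log m}{R}-\frac{2j}{\log^7n}\Big)\le2R\chi+2R\sum_{j\ge R}e^{-j/\log^7n}=o(1),$$
because $R=\log^9n$. Hence $\|\mathcal U\Psi-1\|_1\le\chi+o(1)=o(1)$ on this event. Off the event, the norm is at most $2$. So $d(T_0+T_1)=o(1)$. ∎

## 6 Conclusions

For $n\log^{12}n\le m\le\mathrm{poly}(n)$, we showed that RBB with FIFO queues and equilibrium loads shuffles its balls, given the load history, with a cutoff at $m/n\cdot\log m$ rounds.

Several questions remain open. For $m>n^2$ we determined only the order of the time for $\bar d$, and hiding the intermediate loads might improve the constant. For a balanced start, we have no upper bound to match Proposition 4.3. Finally, our proof does not cover $m=\Theta(n)$, where a load can change substantially during a single stay.

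## A Tools

### A.1 Concentration and Interpolation

**Theorem A.1** ([F75]). *Consider a martingale that starts at $0$ and has increments bounded by $1$. The probability that it reaches absolute value $z$ while the sum of its conditional variances is at most $v$ is at most $2\exp(-z^2/(2v+2z))$.*

**Theorem A.2** ([KMT76]). *Let $S_r$ be a random walk whose i.i.d. steps have mean $0$, variance $1$ and a finite moment generating function near $0$. It can be coupled with a standard Brownian motion $B$ so that*
$$\Pr\Big[\max_{r\le N}|S_r-B(r)|>c_1\log N+z\Big]\le c_2e^{-c_3z}$$
*for all $z>0$. The positive constants $c_1,c_2,c_3$ depend only on the step distribution.*

The next statement is the Bernstein inequality for combinatorial matrix sums, applied to Hermitian dilations. In our applications, all matrices are supported on $\mathrm{poly}(n)$ rows and columns.

**Theorem A.3** ([MJCFT14, Section 10]). *Let $(M_{ij})_{i,j\in[N]}$ be $d_1\times d_2$ matrices with $\sum_{i,j}M_{ij}=0$ and $\|M_{ij}\|\le b$. Let*
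$$v:=\frac1N\max\Big\{\Big\|\sum_{i,j}M_{ij}M_{ij}^*\Big\|,\ \Big\|\sum_{i,j}M_{ij}^*M_{ij}\Big\|\Big\}.$$
*For a uniform permutation $\pi$ of $[N]$ and an absolute constant $c>0$,*
$$\Pr\Big[\Big\|\sum_iM_{i\pi(i)}\Big\|\ge z\Big]\le(d_1+d_2)\exp\Big(-\frac{cz^2}{v+bz}\Big).$$

**Theorem A.4** ([S56]). *Let $w_0,w_1$ be positive weights and $1\le p_0,p_1<\infty$. Suppose that, for $i=0,1$, a linear map has norm at most $C_i$ with respect to $g\mapsto\|gw_i\|_{p_i}$. Let $\alpha\in(0,1)$ and $1/p=(1-\alpha)/p_0+\alpha/p_1$. Then the map has norm at most $C_0^{1-\alpha}C_1^\alpha$ with respect to $g\mapsto\|gw_0^{1-\alpha}w_1^\alpha\|_p$.*

### A.2 Products of Lazy Projections

The following proof uses the nested commutator expansion known from quantum spin systems [A69].

**Lemma A.5.** *Let $P_1,\ldots,P_s$ be orthogonal projections on a finite-dimensional Hilbert space, with $H:=\sum_iP_i\succeq\lambda I$. Suppose there is a graph on $[s]$, with closed neighborhoods of size at most $K$, such that non-adjacent projections commute. Then, for $p:=1/(24K)$,*
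$$\big\|e^{-pP_s}\cdots e^{-pP_1}\big\|\le e^{-p\lambda/2}.$$

*Proof.* For $0\le u\le p$, let $\psi(u):=e^{-uP_s}\cdots e^{-uP_1}\psi(0)$. Write $\mathrm{ad}_iX:=P_iX-XP_i$. Then $\psi'=-\tilde H\psi$, where
$$\tilde H:=\sum_ie^{-u\,\mathrm{ad}_s}\cdots e^{-u\,\mathrm{ad}_{i+1}}P_i .$$
Expand the exponentials. The terms of order $0$ sum to $H$. A term of order $j\ge1$ is indexed by a multiset $i_0<i_1\le\cdots\le i_j$. It equals $\mathrm{ad}_{i_j}\cdots\mathrm{ad}_{i_1}P_{i_0}$ times a coefficient of modulus at most $u^j$, and it vanishes unless the multiset is connected in the graph.

The nested commutator is a signed sum of $2^j$ products of these projections. Each product $X$ satisfies $|\langle\psi,X\psi\rangle|\le\max_l\|P_{i_l}\psi\|^2$.

At most $(4K)^j$ connected multisets of size $j+1$ contain a given index. Indeed, each is described by a plane tree with $j$ edges, rooted at that index, and at most $K$ choices for the label of every other vertex. Therefore
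$$|\langle\psi,(\tilde H-H)\psi\rangle|\le\sum_{j\ge1}(8Ku)^j\sum_i\|P_i\psi\|^2\le\tfrac12\langle\psi,H\psi\rangle .$$
It follows that $\frac{\mathrm d}{\mathrm du}\|\psi\|^2=-2\,\mathrm{Re}\langle\psi,\tilde H\psi\rangle\le-\lambda\|\psi\|^2$. Integrating from $0$ to $p$ proves the claim. ∎
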